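# Efficiency of linear rules for a bounded normal mean under spherically symmetric unimodal priors: two or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimating the mean of a $p$-variate normal distribution with identity covariance matrix, under squared error loss, when the prior is only known to be spherically symmetric and unimodal on a ball of radius $m$. For $p=1$, Vidakovic and DasGupta (1992) found that the linear Γ-minimax rule is at most 7.4% worse than the exact one. Their bounds for $p=3,5,7$ increase from about 17% to about 25%. We prove that for every $p\ge2$ and every $m$, the ratio of the two risks is at most $1+1/(p+12)$. Thus the 7.4% bound extends to all higher dimensions. The term $1/p$ is sharp: as $p\to\infty$, the supremum of the ratio over $m$ equals $1+1/p-(5/2+o(1))(\log p/(6p^4))^{1/3}$, and the worst radius is asymptotic to $(6p^4/\log p)^{1/6}$.

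*Key Words:* linear rule, Gamma minimax, bounded normal mean, spherically symmetric, unimodal, Jacobi polynomials.

*AMS subject classification:* 62C20

## 1 Introduction

The best linear rule for a bounded normal mean can be written down at once, while the optimal rule must usually be found numerically. One would therefore like to know the largest possible price of using the linear rule. For the ordinary minimax problem on an interval, Donoho, Liu and MacGibbon (1990) show that it is at most 25%. The minimax rule itself was studied by Casella and Strawderman (1981) and Bickel (1981). For recent work on its computation and on least favorable priors, see Montiel Olea and Zubova (2026) and Barletta and Dytso (2026).

Vidakovic and DasGupta (1992) ask the same question when the shape of the prior is partly known. Their model is

$$
\left\{\begin{array}{l}X\mid\theta\sim\mathcal N_p(\theta,I),\\ \theta\sim\pi\in\Gamma,\ \text{the class of spherically symmetric unimodal priors on }\|\theta\|\le m,\\ L(\theta,\delta)=\|\theta-\delta\|^2.\end{array}\right.\tag{1}
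$$

Let $r(\pi,\delta)$ denote the Bayes risk, let $r_\Gamma=\inf_\delta\sup_{\pi\in\Gamma}r(\pi,\delta)$, and let $r_L$ be the same infimum over linear rules. The loss of efficiency is measured by

$$
\rho_p(m)=\frac{r_L}{r_\Gamma},\qquad \mu_p^\star=\sup_{m>0}\rho_p(m).
$$

Their main result (Theorem 3.7 there), obtained by combining analytic bounds with numerical work, is $\mu_1^\star\le1.074$. There is almost no room to lower this constant, since they compute $\rho_1(3.75)=1.07299$. For $p=3,5,7$ they give the bounds $1.1676$, $1.2057$ and $1.2464$, which they expect to be conservative, and they leave their sharpening open.

We extend their theorem to all higher dimensions, with a smaller constant. In the model (1),

$$
\rho_p(m)\le1+\frac1{p+12}\qquad\text{for all }p\ge2\text{ and }m>0.\tag{2}
$$

The right side is less than $1.0715$. Together with their result for $p=1$, which we neither use nor reprove, this gives the bound $1.074$ for every dimension and every radius. No numerical integration is needed. For $p\ge5$ the proof is a single algebraic argument, and for $p=2,3,4$ it comes down to seven rows of rational arithmetic.

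We also determine the worst case in high dimensions. As $p\to\infty$,

$$
\mu_p^\star=1+\frac1p-\Big(\frac52+o(1)\Big)\Big(\frac{\log p}{6p^4}\Big)^{1/3}.\tag{3}
$$

In particular, (2) has the right order and the right leading constant.

That linear rules become efficient in high dimensions is familiar from Pinsker (1980); see also Marchand (1993) and Dicker (2016) for a mean on a sphere. The work closest to our method is that of Chentsov (1967), Young and Westerberg (1971) and Ben-Haim and Eldar (2009), who bound a Bayes risk by minimizing the Cramér-Rao bound over the bias function. Ben-Haim and Eldar treat the uniform prior on a ball. A loss of order $1/p$ can be deduced from their bound, but the constant $1.074$ in all dimensions cannot (Remark 3.1). We add second order terms of the kind introduced by Bhattacharyya (1946), and use a nonuniform prior.

The logarithm in (3) has the same source as in the problem of doing well at a point (Bickel (1983)). Our nonlinear rule is modeled on the limited translation rules of Efron and Morris (1971). The matching lower bound uses a change of measure in the spirit of Brown and Low (1996).

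Section 2 recalls the linear Γ-minimax rule. Section 3 proves (2), and Section 4 proves (3). Auxiliary calculations are in the Appendix.

## 2 Linear Γ-minimax rule

Throughout,

$$
n=p+2,\qquad M=m^2,\qquad s=\frac Mn,\qquad\alpha=\frac s{1+s}.
$$

Let $\pi_z$ be the uniform distribution on $\{\|\theta\|\le z\}$, with $\pi_0$ the point mass at zero. The class Γ consists of all mixtures of the $\pi_z$, $0\le z\le m$. Hence $\sup_{\pi\in\Gamma}r(\pi,\delta)=\sup_{0\le z\le m}r(\pi_z,\delta)$.

**Theorem 2.1** (Vidakovic and DasGupta (1992)). *In the model (1), the linear Γ-minimax rule is $\alpha X$, and $r_L=p\alpha$.*

**Proof:** Under $\pi_z$ the covariance matrix of $\theta$ is $(z^2/n)I$. In terms of the Frobenius norm, the largest Bayes risk of $AX$ is therefore
$$s\|A-I\|^2+\|A\|^2=p\alpha+(1+s)\|A-\alpha I\|^2.\qquad\Box$$

## 3 Γ-minimax risk

From now on $p\ge2$. The risk takes its simplest form in dimension $n=p+2$. Let $W\sim\mathcal N_n(0,I)$, let $U$ be independent of $W$ and uniform on the unit ball of $\mathbf R^n$, and fix a unit vector $\omega\in\mathbf R^n$. For a function $h$ on $(0,\infty)$, define the sphere and ball averages

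$$
S_z[h]=Eh(\|z\omega+W\|^2),\qquad B_z[h]=Eh(\|zU+W\|^2).
$$

Let $\mathcal H$ be the class of Borel functions with $|h(T)|\le C(T^{-1/2}+T)$ for some $C$.

**Theorem 3.1** *For $h\in\mathcal H$, the rule $\delta_h(x)=h(\|x\|^2)x$ has $r(\pi_z,\delta_h)=pJ(z,h)$, where*

$$
J(z,h)=S_z[h^2]+\frac{z^2}nB_z[(1-h)^2].\tag{4}
$$

*Moreover, $r_\Gamma=p\inf_{h\in\mathcal H}\sup_{0\le z\le m}J(z,h)$, and the infimum may be restricted to $h$ with values in $[0,1]$.*

The proof is in Section 5.2. We next bound (4) from below by sums of squares. For $k\ge0$ put

$$
d_k=n+4k,\qquad e_k=n+4k+2,
$$

and let

$$
u_0=1,\quad u_1=-\frac{3n}{n+8},\quad u_2=\frac{3n(n+2)}{(n+8)(n+10)},\quad u_3=-\frac{n(n+2)(n+4)}{(n+8)(n+10)(n+12)},
$$

with $u_k=0$ for $k\ge4$.

**Theorem 3.2** *Let $h$ take values in $[0,1]$. There are real numbers $x_k$ $(k\ge-1)$ and $w_k,y_k$ $(k\ge0)$, related by*

$$
w_k=x_{k-1}-x_k,\qquad e_kx_k=y_k-y_{k+1}\qquad(k\ge0),\tag{5}
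$$

*such that*

$$
J(m,h)\ge x_{-1}^2+s(1-w_0)^2+Q,\tag{6}
$$

$$
Q=M\sum_{k\ge1}\frac{w_k^2}{d_k}+\sum_{k\ge0}e_kx_k^2+\frac1{2M}\Big(3y_0^2+\sum_{k\ge1}d_ky_k^2\Big),
$$

*and, with $\ell=\sum_ku_kw_k$,*

$$
\sup_{0\le z\le m}J(z,h)\ge\ell^2+\frac{3M}{4(n+6)}(1-\ell)^2.\tag{7}
$$

**Proof:** Put $a=n/2$ and $f(v)=S_{m\sqrt v}[h]$. The Poisson mixture representation of the noncentral $\chi^2$ distribution shows that $f$ is smooth on $[0,1]$.

If $\phi$ is bounded on $\mathbf R^n$ and $g(\xi)=E\phi(\xi+W)$, Bessel's inequality for the Hermite polynomials of degree at most two gives

$$
E\phi(\xi+W)^2\ge g(\xi)^2+\|\nabla g(\xi)\|^2+\tfrac12\|\nabla^2g(\xi)\|^2.
$$

For $g(\xi)=f(v)$ with $v=\|\xi\|^2/M$, we have

$$
\|\nabla g\|^2=\frac{4vf'^2}M,\qquad\tfrac12\|\nabla^2g\|^2=\frac2{M^2}\big(nf'^2+4vf'f''+4v^2f''^2\big).
$$

Apply this to both terms of (4) at $z=m$, dropping the Hessian in the first. The density of $\|U\|^2$ is $av^{a-1}$, and $(nf'^2+4vf'f'')v^{a-1}=(2v^af'^2)'$. With all integrals taken over $[0,1]$, we obtain

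$$
J(m,h)\ge f(1)^2+\frac M2\int(1-f)^2v^{a-1}+2\int f'^2v^a+\frac6Mf'(1)^2+\frac4M\int f''^2v^{a+1}.\tag{8}
$$

Let $\langle\cdot\rangle_k^b$ denote the Jacobi coefficients defined in Section 5.1, and set

$$
w_k=(a+2k)\langle f\rangle_k^a,\quad x_{-1}=f(1),\quad x_k=\langle f'\rangle_k^{a+1},\quad y_0=2f'(1),\quad y_{k+1}=2\langle f''\rangle_k^{a+2}.
$$

Then (5) is formula (22), applied to $f$ and to $f'$. Parseval's identity (21) turns (8) into (6).

For (7), let $\nu(v)=cv^{a-1}(1-v)^3$ be the Beta$(a,4)$ density. By (23), $\ell=\int f\nu$. Jensen's inequality in (4) gives

$$
J(m\sqrt v,h)\ge f(v)^2+\frac M2v^{1-a}\int_0^v(1-f(w))^2w^{a-1}dw.
$$

Integrate against $\nu$ and change the order of integration:

$$
\sup_zJ(z,h)\ge\int f^2\nu+\frac M8\int(1-f)^2(1-v)\nu.
$$

The first integral is at least $\ell^2$. Since $\int\nu/(1-v)=(n+6)/6$, the Cauchy-Schwarz inequality shows that the second integral is at least $6(1-\ell)^2/(n+6)$. $\Box$

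We now treat small and large values of $p$ separately.

### 3.1 Small $p$

For $p\le4$ we combine (6) and (7). Let $0<\epsilon<1$, let $\sigma$ be real, and let $(c_k)_{k\ge0}$ and $(q_k)_{k\ge0}$ be real sequences with finitely many nonzero terms. Define

$$
\begin{aligned}
K_0&=\frac1{1-\epsilon}\sum_{k\ge0}d_k(c_k+\sigma u_k)^2+\frac{4(n+6)}{3\epsilon}(1-c_0-\sigma)^2,\\
K_1&=\frac1{1-\epsilon}\Big[c_0^2+\sum_{k\ge0}\frac{(c_k-c_{k+1}-e_kq_k)^2}{e_k}\Big]+\frac{(1-c_0)^2}\epsilon,\\
K_2&=\frac2{1-\epsilon}\Big[\frac{q_0^2}3+\sum_{k\ge1}\frac{(q_k-q_{k-1})^2}{d_k}\Big].
\end{aligned}\tag{9}
$$

When $c_0=1$ and $\sigma=0$, we also allow $\epsilon=0$ and omit the two terms divided by $\epsilon$. Put

$$
G(M)=\frac{K_0+K_1M+K_2M^2}{M+n},
$$

and let $K_\infty$ be the value of $K_1$ when every $q_k$ is replaced by zero.

**Theorem 3.3** *For any such choice of parameters:*

*(i) $\rho_p(m)\le\max\{G(M_1),G(M_2)\}$ whenever $0\le M_1\le m^2\le M_2$;*

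*(ii) $\rho_p(m)\le\max\{G(M_1),K_\infty\}$ whenever $m^2\ge M_1>0$.*

**Proof:** Put $q_{-1}=0$. By (5), the definition of $\ell$, and summation by parts,

$$
\begin{aligned}
1={}&(1-c_0)\ell+(1-c_0-\sigma)(1-\ell)+c_0x_{-1}+(c_0+\sigma)(1-w_0)-\sum_{k\ge1}(c_k+\sigma u_k)w_k\\
&-\sum_{k\ge0}(c_k-c_{k+1}-e_kq_k)x_k-\sum_{k\ge0}(q_k-q_{k-1})y_k.
\end{aligned}
$$

Adding $1-\epsilon$ times (6) to $\epsilon$ times (7) bounds $\sup_zJ(z,h)$ from below by a weighted sum of the squares of $\ell$, $1-\ell$, $x_{-1}$, $1-w_0$, and the remaining $w_k,x_k,y_k$. The Cauchy-Schwarz inequality with these weights gives

$$
1\le\Big(\frac{K_0}M+K_1+K_2M\Big)\sup_zJ(z,h).
$$

Since $\alpha=M/(M+n)$, Theorems 2.1 and 3.1 yield $\rho_p(m)\le G(M)$. For every $\mu$, the function $K_0+K_1M+K_2M^2-\mu(M+n)$ is convex in $M$. This proves (i).

For (ii), replace $q_k$ by $\lambda q_k$, where $\lambda=M_1/M\le1$. Then $K_2$ becomes $\lambda^2K_2$, and by convexity $K_1$ becomes at most $\lambda K_1+(1-\lambda)K_\infty$. Hence

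$$
(M+n)\rho_p(m)\le(M_1+n)G(M_1)+(M-M_1)K_\infty.\qquad\Box
$$

Table 1 lists seven choices of the parameters. Its entries are exact, and all $c_k,q_k$ not shown are zero. Table 2 gives the resulting values of (9), rounded upward. Its last two columns are upper bounds for $G$ at the ends of the stated range, with $K_\infty$ used at an infinite end.

Table 1: Values of the parameters

| Row | $p$ | $\epsilon$ | $\sigma$ | $c_0$ | $c_1$ | $c_2$ | $q_0$ | $q_1$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 2 | 0 | 0 | 1 | 0.15 | 0 | 0.050 | 0.020 |
| 2 | 2 | 0.115 | 0.10 | 0.87 | 0.24 | −0.04 | 0.035 | 0.025 |
| 3 | 2 | 0.18 | 0.15 | 0.80 | 0.30 | −0.04 | 0.025 | 0.025 |
| 4 | 3 | 0 | 0 | 1 | 0.18 | 0 | 0.035 | 0.020 |
| 5 | 3 | 0.15 | 0.13 | 0.83 | 0.28 | −0.05 | 0.025 | 0.025 |
| 6 | 4 | 0 | 0 | 1 | 0.19 | 0 | 0.027 | 0.016 |
| 7 | 4 | 0.15 | 0.12 | 0.84 | 0.30 | −0.05 | 0.020 | 0.020 |

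Table 2: Bounds on $\rho_p$ for $p=2,3,4$

| Row | $p$ | Range of $m^2$ | $K_0$ | $K_1$ | $K_2$ | Left end | Right end |
|---|---|---|---|---|---|---|---|
| 1 | 2 | $(0,14]$ | 4.180 | 1.0507 | 0.00196 | 1.0450 | 1.0708 |
| 2 | 2 | $[14,20]$ | 4.536 | 1.0357 | 0.00107 | 1.0692 | 1.0700 |
| 3 | 2 | $[20,\infty)$ | 4.819 | 1.0288 | 0.00064 | 1.0688 | 1.0678 |
| 4 | 3 | $(0,20]$ | 5.292 | 1.0474 | 0.00093 | 1.0584 | 1.0645 |
| 5 | 3 | $[20,\infty)$ | 5.766 | 1.0273 | 0.00061 | 1.0623 | 1.0659 |
| 6 | 4 | $(0,30]$ | 6.361 | 1.0442 | 0.00055 | 1.0602 | 1.0607 |
| 7 | 4 | $[30,\infty)$ | 6.943 | 1.0234 | 0.00039 | 1.0555 | 1.0559 |

By Theorem 3.3, each row bounds $\rho_p$ on its whole range.

**Corollary 3.1** $\ \mu_2^\star\le1.0708<\frac{15}{14}$, $\ \mu_3^\star\le1.0659<\frac{16}{15}$, *and* $\ \mu_4^\star\le1.0607<\frac{17}{16}$.

### 3.2 Large $p$

For $p\ge5$, the uniform prior and the bound (6) suffice. We will use the following implication, for a constant $\kappa>0$:

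$$
\text{if (5) implies }Q/\alpha\ge\kappa x_0^2,\quad\text{then}\quad\rho_p(m)\le1+1/\kappa.\tag{10}
$$

Indeed, $1=x_{-1}+(1-w_0)-x_0$, so (6) and the Cauchy-Schwarz inequality give
$$\frac1{J(m,h)}\le1+\frac1s+\frac1{\alpha\kappa}=\frac{1+1/\kappa}\alpha.$$

Write $N=p+4$, and put

$$
Q_1=Nx_0^2+(N+4)x_1^2,\qquad Q_2=\tfrac12\big[3y_0^2+(N+6)y_2^2\big].
$$

Discarding terms of $Q$ and using (5), we have

$$
Q\ge Q_1+\frac M{N+2}(x_0-x_1)^2+\frac{Q_2}M,\qquad y_0-y_2=Nx_0+(N+4)x_1.\tag{11}
$$

**Theorem 3.4** *If $p\ge5$, then $\rho_p(m)\le1+1/(p+12)$ for all $m>0$.*

**Proof:** Here $N\ge9$ and $n=N-2$. By (11),

$$
x_0+x_1=\frac2{3N}(y_0-y_2)+\frac13x_0+\frac{N-8}{3N}x_1.
$$

The Cauchy-Schwarz inequality gives $(N+2)(x_0+x_1)^2\le C_N(Q_2+nQ_1)$, where

$$
C_N=\frac{8(N+2)}{9N^2}\Big(\frac13+\frac1{N+6}\Big)+\frac{N+2}{9N(N-2)}+\frac{(N-8)^2(N+2)}{9N^2(N-2)(N+4)}.
$$

The first two terms decrease in $N$, and the third is at most $(N-8)/(9N^2)\le1/288$. Thus

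$$
C_N\le\frac{176}{3645}+\frac{11}{567}+\frac1{288}<\frac1{14}.
$$

Multiply the inequality in (11) by $1/\alpha=1+n/M$, and use $n/(N+2)\ge7/11$:

$$
\frac Q\alpha\ge Q_1+\frac7{11}(x_0-x_1)^2+\frac M{N+2}(x_0-x_1)^2+\frac{14(N+2)}M(x_0+x_1)^2.
$$

The last two terms sum to at least $2\sqrt{14}\,|x_0^2-x_1^2|\ge7.48(x_0^2-x_1^2)$. Hence

$$
\frac Q\alpha\ge(N+7.48)x_0^2+5.52x_1^2+\frac7{11}(x_0-x_1)^2\ge(N+8)x_0^2,
$$

because $(1/5.52+11/7)^{-1}>0.57$. Now apply (10) with $\kappa=N+8=p+12$. $\Box$

Corollary 3.1 and Theorem 3.4 together give our first main result.

**Theorem 3.5** *In the model (1), for every $p\ge2$ and every $m>0$,*

$$
\rho_p(m)\le1+\frac1{p+12}<1.074.
$$

Table 3: Uniform bounds on $\rho_p$

| $p$ | 2 | 3 | 5 | 7 | 100 |
|---|---|---|---|---|---|
| Vidakovic and DasGupta | – | 1.1676 | 1.2057 | 1.2464 | – |
| Theorem 3.5 | 1.0715 | 1.0667 | 1.0589 | 1.0527 | 1.0090 |

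**Remark 3.1** If the terms in $y_k$ are dropped, minimizing (6) reproduces the bound of Ben-Haim and Eldar (2009) for the uniform prior. In terms of modified Bessel functions, that bound amounts to

$$
\rho_p(m)\le1+\frac{m\,I_{p/2+2}(m)}{(m^2+p+2)\,I_{p/2+1}(m)}.
$$

The right side is always less than $1+1/(p+4)$, but it exceeds $1.10$ at $p=2$, $m=4$.

**Remark 3.2** The numerical value $\rho_1(3.75)=1.07299$ of Vidakovic and DasGupta exceeds $15/14$. Granting this value, Theorem 3.5 shows that $p=1$ is strictly the worst dimension for linear rules.

## 4 High dimensional problem

We now let $p\to\infty$. Put

$$
s_p=\Big(\frac{6p}{\log p}\Big)^{1/3},\qquad t_p=\sqrt{2\log s_p},\qquad\beta=\frac m{s^2}=\frac{n^2}{m^3}.
$$

Since $\beta^2=n/s^3$ and $t_p^2\sim\frac23\log p$, we have, uniformly in $m$,

$$
2\beta=(1+o(1))\,(s_p/s)^{3/2}\,t_p.\tag{12}
$$

The behavior of $\rho_p$ changes where $2\beta$ crosses $t_p$, that is, near $s=s_p$.

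We will need one more identity. If $g(\xi)=Eh(\|\xi+W\|^2)$, the divergence theorem for the field $g(\xi)\xi$ on the ball of radius $z$ gives

$$
S_z[h]-B_z[h]=\frac1nE\big[zU\cdot\nabla g(zU)\big].\tag{13}
$$

### 4.1 Small values of $m$

**Theorem 4.1** *Fix $\lambda>0$. Uniformly over all $m$ with $s\le\lambda s_p$,*

$$
p(\rho_p(m)-1)\le1-\frac{5/2+o(1)}{\lambda s_p}.
$$

**Proof:** By (11), $Nx_0=y_0-y_2-(N+4)x_1$. Therefore

$$
N^2x_0^2\le\Big[2M\Big(\frac13+\frac1{N+6}\Big)+N+4\Big]\Big[\frac{Q_2}M+(N+4)x_1^2\Big].
$$

As $M=(N-2)s$, the first bracket is at most $(N+4)(1+2s/3)$. By (11), we may apply (10) with

$$
\kappa=N\Big(1+\frac1s\Big)\Big(1+\frac N{N+4}\cdot\frac3{3+2s}\Big).
$$

This expression decreases in $s$. At $s=\lambda s_p$ it equals $p\,[1+(5/2+o(1))/(\lambda s_p)]$. $\Box$

### 4.2 Moderate values of $m$

When $\lambda<1$, an explicit nonlinear rule shows that Theorem 4.1 is sharp.

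**Theorem 4.2** *Fix $0<\lambda<1$, and choose $m$ so that $s=\lambda s_p$. Then*

$$
p(\rho_p(m)-1)\ge1-\frac{5/2+o(1)}{\lambda s_p}.
$$

**Proof:** Fix $\gamma$ with $1<\gamma<\lambda^{-3/2}$, and let $t=\gamma t_p$. Define the following functions of $T$:

$$
Y=\frac{T-n-M}{2m},\qquad\psi=\max(Y,-t),\qquad h=\alpha-\frac\psi m.
$$

For $0\le z\le m$, put $v=z^2/M$ and $\tau=m(1-v)/2$. Expanding (4) gives

$$
n(J(z,h)-\alpha)=-2\alpha^2\beta\tau-\frac{2\alpha n}m(1-v)S_z[\psi]-V+\frac1sS_z[\psi^2]+vB_z[\psi^2],\tag{14}
$$

where $V=(2\alpha nv/m)(S_z[\psi]-B_z[\psi])$. The noncentral $\chi^2$ family is stochastically increasing and $\psi$ is nondecreasing, so $V\ge0$. Since $\psi\ge-t$, the second term on the right of (14) is at most $4t\tau/s$.

Let $T=\|\xi+W\|^2$ with $\|\xi\|\le m$. Given $\xi$, the variable $Y$ has variance at most $1+1/(2s)$. Its mean is $-\tau$ if $\xi=z\omega$, and is $-\tau-\Delta$ if $\xi=zU$, where $0\le\Delta\le m(1-\|U\|^2)/2$. From the Beta$(n/2,1)$ distribution of $\|U\|^2$,

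$$
E\Delta^2\le\eta^2:=\frac{2s}n=o(1/s),\qquad P(\Delta>1)\le e^{-n/m}=o(1/s).
$$

We have both $\psi^2\le Y^2$ and $\psi^2\le t^2+(Y_+)^2$, and the conditional mean of $Y$ is nonpositive. Hence $S_z[\psi^2]$ and $B_z[\psi^2]$ are at most $1+1/(2s)+\min(\tau+\eta,t)^2$. Thus

$$
n(J(z,h)-\alpha)\le-L\tau-V+\Big(1+\frac1s\Big)\Big(1+\frac1{2s}+\min(\tau+\eta,t)^2\Big),\tag{15}
$$

where $L=2\alpha^2\beta-4t/s\sim\lambda^{-3/2}t_p$ by (12). Let $\tau_0=(\gamma-1)t_p/2$.

*(i) The case $\tau>\tau_0$.* Use $V\ge0$ and $\min(\tau+\eta,t)^2\le t(\tau+\eta)$. The right side of (15) is at most $-(\lambda^{-3/2}-\gamma+o(1))t_p\tau+O(1)$, which tends to $-\infty$ uniformly.

*(ii) The case $\tau\le\tau_0$.* Given $\xi$, the Laplace transform of the noncentral $\chi^2$ distribution satisfies
$$\log Ee^{-u(T-ET)}\le u^2(n+2M)\qquad(u\ge0).$$
So $Y$ falls more than $y>0$ below its conditional mean with probability at most $\exp\{-y^2/(2+1/s)\}$. Since $t-\tau\ge(\gamma+1)t_p/2$ and $\gamma>1$, we get, for $\xi=zU$,

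$$
P(Y\le-t)\le P(\Delta>1)+\exp\Big\{-\frac{(t-\tau-1)^2}{2+1/s}\Big\}=o(1/s).
$$

On $\{Y\le-t\}$ we have $\xi\cdot(\xi+W)\le m\sqrt{n+M}\le2M$ for large $p$. Therefore (13) gives

$$
S_z[\psi]-B_z[\psi]=\frac1{nm}E\big[\xi\cdot(\xi+W)\mathbf 1(Y>-t)\big]\ge\frac mn\Big(\frac{vn}{n+2}-o(1/s)\Big).
$$

Since $v^2\ge1-4\tau/m$, it follows that $V\ge2\alpha-8\tau/m-o(1/s)$.

Insert this in (15), and bound the minimum by $\tau+\eta$. The terms containing $\tau$ add up to

$$
\tau\big[-L+8/m+(1+1/s)(\tau+2\eta)\big],
$$

which is nonpositive for large $p$. The remaining terms add up to

$$
-2\alpha+\Big(1+\frac1s\Big)\Big(1+\frac1{2s}\Big)+o(1/s)=-1+\frac{7/2+o(1)}s.
$$

The two cases and Theorem 3.1 give $n(\alpha-r_\Gamma/p)\ge1-(7/2+o(1))/s$. Finally,

$$
p(\rho_p(m)-1)\ge\frac p\alpha\Big(\alpha-\frac{r_\Gamma}p\Big)\ge\frac pn\Big(1+\frac1s\Big)\Big(1-\frac{7/2+o(1)}s\Big)=1-\frac{5/2+o(1)}s.\qquad\Box
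$$

### 4.3 Large values of $m$

Beyond $s_p$, a rule that is nearly Bayes for $\pi_m$ does badly on a slightly smaller ball.

**Theorem 4.3** *Fix $\lambda>1$. For all sufficiently large $p$ and all $m$ with $s\ge\lambda s_p$,*

$$
p(\rho_p(m)-1)\le1-\frac3{s_p}.
$$

**Proof:** Let $h$ take values in $[0,1]$, and put $\alpha_z=z^2/(z^2+n)$. Expanding (4) around $\alpha_z$ gives

$$
J(z,h)=\alpha_z+2\alpha_z(S_z[h]-B_z[h])+S_z[(h-\alpha_z)^2]+\frac{z^2}nB_z[(h-\alpha_z)^2].
$$

Apply (13) with $\nabla g(\xi)=E\big[W\{h(\|\xi+W\|^2)-\alpha_z\}\big]$, drop the third term, and complete the square. Since $E(U\cdot W)^2\le1$, we obtain

$$
n(J(z,h)-\alpha_z)\ge ED_z(U,W)^2-1,\tag{16}
$$

where

$$
D_z(u,w)=z\{h(\|zu+w\|^2)-\alpha_z\}+\alpha_z\,u\cdot w.
$$

Let $\zeta=5/s_p$. We claim that for large $p$ and all $s\ge\lambda s_p$,

$$
r_\Gamma/p\ge\alpha-(1-\zeta)/n.\tag{17}
$$

This suffices, since (17) gives
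$$p(\rho_p(m)-1)\le\frac{p(1-\zeta)}{n\alpha-1}\le\Big(1-\frac5{s_p}\Big)\Big(1+\frac1{s_p}+O(1/p)\Big).$$

Suppose that (17) fails along a sequence $p\to\infty$. By Theorem 3.1, there are then functions $h$ with values in $[0,1]$ such that $J(z,h)<\alpha-(1-\zeta)/n$ for all $z\le m$. Fix $\gamma$ with $\lambda^{-3/2}<\gamma<1$, and put $t=\gamma t_p$ and $z=m-t$. Then $z/m\to1$, and

$$
n(\alpha-\alpha_z)\le\frac{n^2(M-z^2)}{Mz^2}\le(1+o(1))\,2\beta t.
$$

Applying (16) at $m$ and at $z$, and using (12), we find

$$
ED_m(U,W)^2\le\zeta,\qquad ED_z(U,W)^2\le\Big(\frac{\lambda^{-3/2}}\gamma+o(1)\Big)t^2.\tag{18}
$$

Let $\widetilde W=W-tU$, so that $mU+\widetilde W=zU+W$. The density of the law of $(U,\widetilde W)$ with respect to that of $(U,W)$, evaluated at $(U,\widetilde W)$, is $\exp(-t\,U\cdot W+t^2\|U\|^2/2)$. This is at most $\exp(t^2/2+t^{3/2})$ when $|U\cdot W|\le\sqrt t$. By Markov's inequality and the first part of (18),

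$$
P\big(|D_m(U,\widetilde W)|>1\big)\le P\big(|U\cdot W|>\sqrt t\big)+e^{t^2/2+t^{3/2}}\zeta=o(1)+s_p^{\gamma^2-1+o(1)}\longrightarrow0.
$$

Write $H=h(\|zU+W\|^2)$. Then

$$
D_m(U,\widetilde W)=m(H-\alpha)+\alpha\,U\cdot W-\alpha t\|U\|^2.
$$

Since $\alpha\to1$ and $\|U\|\to1$ in probability, we conclude that $m(H-\alpha)/t\to1$ in probability. But $\alpha_z\le\alpha$, so

$$
D_z(U,W)\ge z(H-\alpha)-|U\cdot W|.
$$

Hence $\liminf ED_z(U,W)^2/t^2\ge1$. This contradicts the second part of (18) and proves (17). $\Box$

The three ranges of $m$ now combine into our second main result.

**Theorem 4.4** *In the model (1), as $p\to\infty$,*

$$
\mu_p^\star=1+\frac1p-\Big(\frac52+o(1)\Big)\Big(\frac{\log p}{6p^4}\Big)^{1/3}.\tag{19}
$$

*If $\rho_p(m_p)\ge\mu_p^\star-o(1/(ps_p))$, and in particular if $m_p$ maximizes $\rho_p$, then*

$$
m_p\sim\Big(\frac{6p^4}{\log p}\Big)^{1/6}.\tag{20}
$$

**Proof:** Let $\Lambda_p(m)=s_p[1-p(\rho_p(m)-1)]$. Theorem 4.2, with $\lambda\uparrow1$, gives $\limsup_p\inf_m\Lambda_p(m)\le5/2$. Theorems 4.1 and 4.3, with $\lambda\downarrow1$, give $\liminf_p\inf_m\Lambda_p(m)\ge5/2$. This is (19).

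The hypothesis on $m_p$ says that $\Lambda_p(m_p)\to5/2$. For large $p$, Theorem 4.1 then excludes $s\le\lambda s_p$ for each fixed $\lambda<1$, and Theorem 4.3 excludes $s\ge\lambda s_p$ for each fixed $\lambda>1$. So $m_p^2\sim ns_p$, which is (20). $\Box$

## 5 Appendix

### 5.1 Jacobi polynomials

For $b>0$, let

$$
P_k^b(v)=\frac{(-1)^k}{k!}\,v^{1-b}\frac{d^k}{dv^k}\big[v^{k+b-1}(1-v)^k\big],\qquad\langle g\rangle_k^b=\int_0^1g(v)P_k^b(v)v^{b-1}dv.
$$

These are the Jacobi polynomials $P_k^{(0,b-1)}(2v-1)$; see Szegő (1975), Chapter IV. They form a complete orthogonal system for the weight $v^{b-1}$ on $[0,1]$, with squared norms $1/(b+2k)$. Also $P_k^b(1)=1$ and $(P_k^b)'(1)=k(k+b)$. In particular,

$$
\int_0^1g^2v^{b-1}dv=\sum_{k\ge0}(b+2k)\big(\langle g\rangle_k^b\big)^2.\tag{21}
$$

With $P_{-1}^{b+1}=0$, we have

$$
\big[v^b(P_k^{b+1}-P_{k-1}^{b+1})\big]'=(b+2k)\,v^{b-1}P_k^b.
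$$

This is clear for $k=0$. For $k\ge1$, the left side is $v^{b-1}$ times a polynomial of degree $k$. Integration by parts shows that its integral against every polynomial of lower degree vanishes. It is therefore a multiple of $v^{b-1}P_k^b$, and evaluation at $v=1$ gives the constant.

Multiplying by a smooth $g$ and integrating by parts, we get

$$
b\langle g\rangle_0^b=g(1)-\langle g'\rangle_0^{b+1},\qquad(b+2k)\langle g\rangle_k^b=\langle g'\rangle_{k-1}^{b+1}-\langle g'\rangle_k^{b+1}\quad(k\ge1).\tag{22}
$$

Finally, let $\nu$ be the Beta$(a,4)$ density with $a=n/2$, and let $(a)_k$ denote the rising factorial. Integrating by parts $k$ times gives
$$\int P_k^a\nu=(-1)^k\binom3k\frac{(a)_k}{(a+4)_k}=u_k.$$
Since $\nu/v^{a-1}$ is a cubic polynomial, it follows that

$$
\int_0^1g\nu\,dv=\sum_{k=0}^3u_k(a+2k)\langle g\rangle_k^a.\tag{23}
$$

### 5.2 Proof of Theorem 3.1

Let $u=\|\theta\|^2$, and let $E_{k,u}$ denote expectation under the $\chi^2$ distribution with $k$ degrees of freedom and noncentrality $u$. We use three standard consequences of its Poisson mixture representation:

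$$
\begin{aligned}
2\frac d{du}E_{k,u}g&=E_{k+2,u}g-E_{k,u}g,\\
E_\theta\big[\theta\cdot X\,g(\|X\|^2)\big]&=uE_{p+2,u}g,\\
E_\theta\big[\|X\|^2g(\|X\|^2)\big]&=pE_{p+2,u}g+uE_{p+4,u}g.
\end{aligned}
$$

All expectations below are finite for $h\in\mathcal H$ and $p\ge2$. With $F(u)=E_{n,u}h^2$, these identities give

$$
E_\theta\|\delta_h(X)-\theta\|^2=pF(u)+2uF'(u)+uE_{n,u}(1-h)^2.
$$

This proves (4) for $z=0$. For $z>0$, the density of $u$ under $\pi_z$ is $\frac p2z^{-p}u^{p/2-1}$ on $[0,z^2]$. Since $u^{p/2-1}(pF+2uF')=2(u^{p/2}F)'$, the first two terms average to $pF(z^2)=pS_z[h^2]$. The last term averages to

$$
\frac p{2z^p}\int_0^{z^2}u^{n/2-1}E_{n,u}(1-h)^2\,du=\frac{pz^2}nB_z[(1-h)^2].
$$

This proves (4).

Now let $\delta$ be any rule. Project it onto the ball of radius $m$, and then replace it by the average of $O^{-1}\delta(Ox)$ over the orthogonal group. The loss is convex and each $\pi_z$ is invariant, so neither step increases $r(\pi_z,\delta)$ for any $z\le m$. The resulting rule commutes with all orthogonal maps. It therefore equals $\delta_h$ for some $h$ with $|h(T)|\le mT^{-1/2}$. By (4), truncating $h$ to $[0,1]$ does not increase any $J(z,h)$. $\Box$
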